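# Latent Samples Are Strongly Rayleigh: Negative Dependence in Exact PPS Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EB-PPS scheme of Hentschel, Haas, and Tian maintains a bounded sample from a stream in which each item appears with probability exactly proportional to its weight. Its guarantees concern single items and the sample size, and say nothing about which items appear together. We prove that every EB-PPS sample is strongly Rayleigh. The same holds for every scheme built from the underlying operations on "latent samples," under every downsampling rule that ignores the names of items. Such samples therefore obey scalar, Lipschitz, and matrix concentration bounds, and at full size they never have larger variance than sampling with replacement. Across time the rule does matter: the published rule can create positive correlation between the histories of two items. We give a simpler rule under which entire histories are negatively associated, and show that this conclusion cannot be raised to the strong Rayleigh property. The resulting sampler stores at most $n$ items and takes $O(1)$ worst-case time per item.

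## 1. Introduction

A sample drawn from a large stream often serves many purposes, from estimating totals to training models. In sampling with *probability proportional to size* (PPS), the user steers the sample by giving each item $x_i$ a weight $w_i>0$. The EB-PPS scheme of Hentschel, Haas, and Tian [11] makes one pass, stores at most $n$ items, and includes $x_i$ with probability exactly $\rho w_i$, where $\rho=\min(1/\max_i w_i,\ n/\sum_i w_i)$. It relies on the *latent sample*, a reservoir of fractional size introduced in [10].

Correct appearance probabilities do not by themselves make a sample representative. Consider $2n$ items of equal weight that alternate between two classes, and let a fair coin choose either all odd positions or all even positions. This is an exact PPS sample of size $n$, but it always misses one class. Nothing proved in [11] excludes such behavior. We therefore ask how the items of a latent sample depend on one another.

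For the competing VarOpt reservoir [4, 6], Cohen et al. [6] prove nonpositive covariances and Chernoff bounds at each fixed time, and Sengupta [17] compares the variance favorably with sampling with replacement. A much stronger notion is the *strong Rayleigh* property of Borcea, Brändén, and Liggett [1], which also controls nonlinear and matrix-valued statistics [13, 16]. Brändén and Jonasson [2] established it for pivotal, conditional Poisson, and Sampford sampling, following work on negative association for pivotal sampling [3, 7]. Naor, Srinivasan, and Wajc [15] obtain it for online rounding. These procedures take an item's final probability, or its sampling odds, as input. A PPS reservoir must instead keep lowering the probabilities of items it has already processed.

Latent samples lower probabilities by *downsampling*, and this operation is the main difficulty. It gives special treatment to one "partial" item, whose identity is random and correlated with the rest of the sample. Its output is thus a mixture, and mixtures of strongly Rayleigh distributions can be as bad as the coin example. We show that the property nevertheless survives under every rule that ignores item names (Theorem 1). The proof replaces the items by the zeros of a univariate polynomial, after which any two components of the mixture differ by a transposition.

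A reservoir is also read many times. In Section 4 we give a new downsampling rule under which the complete histories of different items are negatively associated. This is false for the rule in [11]. We also prove both the fixed-time and the across-time property for streaming VarOpt. To our knowledge neither was known for either sampler. Section 5 reduces the worst-case cost of EB-PPS from $\Theta(n)$ to $O(1)$ per item, and Section 6 gives finite-sample guarantees for the classification task considered in [11].

## 2. Overview of Latent-Sample Schemes

A latent sample $L=(A,\pi,C)$ has a real *latent size* $C>0$, a set $A$ of $\lfloor C\rfloor$ *full* items, and a set $\pi$ disjoint from $A$. Write $f=C-\lfloor C\rfloor$. If $f>0$, then $\pi=\{x^*\}$ holds one *partial* item, and otherwise $\pi$ is empty. Primes carry over, so that $f'$ belongs to $L'$. There are three operations.

1. **Output** returns $A\cup\pi$ with probability $f$ and $A$ otherwise. It does not change $L$.
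2. **Union** merges disjoint latent samples $L'$ and $L''$ into one of size $C'+C''$, preserving all appearance probabilities.
3. **Downsample**, given $\theta\in(0,1]$, returns a latent sample of size $C'=\theta C$, made of items of $L$, in which all appearance probabilities are multiplied by $\theta$.

The specification determines Union, but it leaves freedom in Downsample. Call a downsampling rule *label-blind* if its output distribution commutes with renaming the items. Such a rule makes $x^*$ full, keeps it partial, or deletes it with some probabilities $\alpha,\beta,\gamma$, and fills the remaining places from $A$ uniformly at random. The specification amounts to $\alpha+\beta f'=\theta f$, which in general leaves one free parameter. The rule in [11] is label-blind.

A *scheme* starts from the singletons $(\{x\},\emptyset,1)$ for $x$ in a finite set $U$ and performs a sequence of operations fixed in advance. Each call uses fresh randomness, and the result of a Union or Downsample replaces its inputs. EB-PPS on a given weight sequence is a scheme. At step $t$ it downsamples the current latent sample by $\rho_t/\rho_{t-1}$, downsamples the singleton $x_t$ by $\rho_tw_t$, takes the union, and outputs $S_t$. Here $\rho_t$ is the value of $\rho$ for the first $t$ items. The definition also allows time decay and merging along any fixed tree.

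Let $\mathbb H$ be the open upper half-plane. A polynomial is *stable* if it is nonzero whenever all its variables lie in $\mathbb H$. Write $z^B=\prod_{x\in B}z_x$. A random set $S$ is *strongly Rayleigh* if $\mathrm E[z^S]$ is stable. For a random latent sample of deterministic size, put

$$
F=\mathrm E[z^A],\qquad G=\mathrm E[z^{A\cup\pi}],\qquad
P_L=\begin{cases}fG+(1-f)\,yF,& f>0,\\ F,& f=0.\end{cases}
$$

Thus $P_L$ generates the output, padded with a blank item $y$ whenever the partial item is left out. It is homogeneous of degree $\lceil C\rceil$. We call $L$ *stable* if $P_L$ is stable.

**Theorem 1.** *In a scheme whose downsampling rules are label-blind, every latent sample is stable and every output is strongly Rayleigh. In particular, this holds for EB-PPS for all weights, all $n$, and all $t$.*

*Proof.* We use induction on the number of operations. A singleton has $P_L=z_x$. Latent samples that exist at the same time are built from disjoint sets of items by separate random choices, so they are independent. Theorems 3 and 4 below therefore show that each operation preserves stability. Setting $y=1$ in $P_L$ gives $\mathrm E[z^S]$, and this substitution preserves stability by (F1) below. ∎

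The general theory now applies to latent samples.

**Theorem 2.** *Let $S$ be an output as in Theorem 1, from a latent sample of size $C$. Put $N=\lceil C\rceil$ and $p_x=\Pr(x\in S)$.*

1. *The inclusion indicators are negatively associated. They remain so after conditioning on the presence or absence of any given items.*
2. *For every $T\subseteq U$, the count $|S\cap T|$ is distributed as a sum of independent Bernoulli variables.*
3. *For all real numbers $b_x$,*
$$\operatorname{var}\Big[\sum_{x\in S}b_x\Big]\le\sum_xp_xb_x^2-\frac1N\Big(\sum_xp_xb_x\Big)^2 .$$
*When $C=n$, the right side is the variance under $n$ independent draws with probabilities $p_x/n$.*
4. *If adding or removing one item changes $\varphi$ by at most 1, then $\Pr(|\varphi(S)-\mathrm E\varphi(S)|>a)\le2e^{-a^2/(8N)}$.*
5. *If the $d\times d$ matrices $0\preceq Y_x\preceq RI$ satisfy $\sum_xp_xY_x=I$, then $\Pr(\|\sum_{x\in S}Y_x-I\|\ge\varepsilon)\le2d\,e^{-c\varepsilon^2/R}$ for $0<\varepsilon\le1$, where $c>0$ is absolute.*

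*Proof.* The padded output is strongly Rayleigh and has exactly $N$ elements. Assertions 1, 4, and 5 hold for all such random sets by [1], [16, Thm. 3.1], and [13], respectively.

For assertion 2, set $z_x=s$ on $T$ and all other variables to 1. The result is the generating function of the count. It has nonnegative coefficients and only real zeros, so it factors into Bernoulli generating functions.

For assertion 3, let $Z=\sum_{x\in S}b_x$ and give the blank item the value 0. By stability and homogeneity, $P_L(\mathbf 1+sb)=\prod_{j=1}^N(1+s\lambda_j)$ with all $\lambda_j$ real. Comparing the coefficients of $s$ and $s^2$ gives $\mathrm EZ=\sum_j\lambda_j$ and $\operatorname{var}Z=\sum_xp_xb_x^2-\sum_j\lambda_j^2$. Now apply Cauchy–Schwarz. ∎

## 3. Operations on Stable Latent Samples

We use the following published facts. A polynomial is *multi-affine* if it has degree at most one in each variable.

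- **(F1)** Products of stable polynomials are stable. Differentiating, fixing a variable at a real value, or replacing a variable by a nonzero nonnegative combination of variables gives a stable polynomial or zero [18].
- **(F2)** A nonzero homogeneous polynomial $P$ with nonnegative coefficients is stable if and only if $s\mapsto P(a+s\mathbf 1)$ has only real zeros for every real vector $a$. This follows from Gårding's theorem [9], because the hyperbolicity cone of such a polynomial contains the positive orthant.
- **(F3)** Suppose a multi-affine polynomial is symmetric in a group of variables. If identifying those variables gives a stable polynomial, then the original is stable. This is the Grace–Walsh–Szegő theorem; see [18].
- **(F4)** If $P$ is multi-affine and stable with nonnegative coefficients, and $\tilde P$ is obtained by transposing two variables, then every convex combination of $P$ and $\tilde P$ is stable [1, Thm. 4.20].
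- **(F5)** Take finitely many real univariate polynomials with positive leading coefficients. If every convex combination of any two has only real zeros, then so does every convex combination of all of them [5].

For $f>0$ we also use the following standard criterion:

$$
L\text{ is stable}\iff F(z)\ne0\ \text{ and }\ G(z)/F(z)\in\mathbb H\ \text{ for all }z\in\mathbb H^U. \tag{1}
$$

The right side clearly prevents $P_L$ from vanishing. Conversely, if $P_L$ is stable, then so is $F$, by differentiation in $y$. If $G/F$ had negative imaginary part somewhere, we could solve $P_L=0$ with $y\in\mathbb H$. Hence $\operatorname{Im}(G/F)\ge0$. The inequality is strict by the open mapping theorem, since $G/F$ is not constant.

**Downsample.** A label-blind rule acts on $F$ and $G$ only through differentiation in the direction $\mathbf 1$. On a line in that direction, it therefore cannot distinguish $L$ from a latent sample that holds a *fixed* set of items and is random only in which item is partial. We handle that case by combining transpositions with common real-rootedness, in the spirit of [14].

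**Theorem 3.** *If $L$ is stable and $L'$ is obtained from $L$ by a label-blind rule, then $L'$ is stable.*

*Proof.* Let $k=\lfloor C\rfloor$ and $m=\lfloor C'\rfloor$, and suppose first that $f>0$. Let $K$ be the generating polynomial of the padded output of $L'$, conditional on $(A,\pi)$. Then $P_{L'}=\mathrm E[K]$.

*Step 1: $K$ is stable.* By (F3) we may give all items of $A$ the same variable $u$. Let $v$ be the variable of $x^*$, and note that $\alpha=0$ if $m=0$. If $f'=0$, then $K=u^{m-1}(\alpha v+\gamma u)$, which is stable. Otherwise put $\eta=(1-f')y/f'$. Then $K=f'u^{m-1}Q$, where

$$
Q=\alpha v(u+\eta)+\beta u(v+\eta)+\gamma u(u+\eta).
$$

Let $u,v,\eta\in\mathbb H$. If $\alpha+\beta=0$, then $Q=u(u+\eta)\neq0$. If $\alpha+\beta>0$, then the identity $(\alpha+\beta)(\beta+\gamma)=\alpha\gamma+\beta$ gives

$$
\frac{(\alpha+\beta)\,Q}{(\alpha+\beta)u+\alpha\eta}
=(\alpha+\beta)v+\gamma u+\beta\Big(\frac{\alpha+\beta}{\eta}+\frac{\alpha}{u}\Big)^{-1}.
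$$

The right side lies in $\mathbb H$, so again $Q\ne0$.

*Step 2: the rule is a differential operator.* Let $e_j(B)$ be the $j$th elementary symmetric polynomial in the variables of $B$, and let $D=\sum_x\partial/\partial z_x$. By symmetry, $K$ is a combination of the polynomials $e_j(A)$ and $z_{x^*}e_j(A)$. The coefficients lie in $\mathbb R[y]$ and do not depend on which items are present. Moreover,

$$
z_{x^*}e_j(A)=e_{j+1}(A\cup\pi)-e_{j+1}(A),\qquad
e_j(B)=\frac{D^{|B|-j}z^B}{(|B|-j)!}\quad(j\le|B|).
$$

Hence there are polynomials $\Phi$ and $\Psi$, determined by the rule and the two sizes, such that

$$
K=\Phi(D,y)\,z^A+\Psi(D,y)\,z^{A\cup\pi},\qquad
P_{L'}=\Phi(D,y)F+\Psi(D,y)G. \tag{2}
$$

*Step 3: zeros as items.* Fix $a\in\mathbb R^U$ and set $g(s)=G(a+s\mathbf 1)$ and $h(s)=F(a+s\mathbf 1)$. These are monic real polynomials of degrees $k+1$ and $k$. By (1), $g$ has no zero in $\mathbb H$, so $g(s)=\prod_{i=1}^{k+1}(s+r_i)$ for a real vector $r$. Also by (1), $h/g$ has negative imaginary part on $\mathbb H$. Its poles are therefore simple, with positive residues. The residues sum to 1 because $g$ and $h$ are monic. Assigning the residue at a repeated zero to one of its copies, we obtain

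$$
h(s)=\sum_{i=1}^{k+1}q_i\prod_{j\ne i}(s+r_j),\qquad q_i\ge0,\quad\sum_iq_i=1. \tag{3}
$$

Introduce new items $1,\dots,k+1$. Let $K_i$ be the polynomial $K$ for the latent sample that holds exactly these items, with $i$ partial. On the line $z=r+s\mathbf 1$, its monomial $z^{A\cup\pi}$ equals $g(s)$, and its monomial $z^A$ equals the $i$th product in (3). On any line with direction $\mathbf 1$, the operator $D$ acts as $d/ds$. Thus (2) and (3) give

$$
P_{L'}(a+s\mathbf 1,y)=\Phi(\tfrac d{ds},y)\,h+\Psi(\tfrac d{ds},y)\,g=\sum_iq_iK_i(r+s\mathbf 1,y). \tag{4}
$$

*Step 4: the mixture has real zeros.* Fix $a_0\in\mathbb R$ and let $\kappa_i(s)=K_i(r+s\mathbf 1,a_0+s)$, a monic polynomial. Because the rule is label-blind, $K_j$ is obtained from $K_i$ by transposing $z_i$ and $z_j$. By Step 1 and (F4), every convex combination of $K_i$ and $K_j$ is stable. Hence every convex combination of $\kappa_i$ and $\kappa_j$ has only real zeros. By (F5), so does $\sum_iq_i\kappa_i$, which by (4) equals $P_{L'}(a+s\mathbf 1,a_0+s)$. Since $(a,a_0)$ was arbitrary, (F2) shows that $P_{L'}$ is stable.

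Finally, suppose $f=0$. Identifying the variables of $A$ turns $K$ into $u^m(f'u+(1-f')y)$, or into $u^m$ if $f'=0$. So $K$ is stable by (F3). Equation (2) holds with $\Psi=0$, and $F(a+s\mathbf 1)=\prod_{i=1}^k(s+r_i)$ for a real vector $r$. Taking $K$ on new items $1,\dots,k$, we get $P_{L'}(a+s\mathbf 1,y)=K(r+s\mathbf 1,y)$, and (F2) applies again. ∎

**Union.** Union keeps all full items and performs one pivotal step on the partial items. The next result is essentially the inductive step for pivotal sampling [2], and we include its proof for completeness.

**Theorem 4.** *If $L'$ and $L''$ are independent stable latent samples on disjoint sets of items, then their union $L$ is stable.*

*Proof.* If $f'=0$ or $f''=0$, then $P_L=P_{L'}P_{L''}$. Otherwise fix $z\in\mathbb H^U$. By (1), $F'F''\ne0$, and both $R'=G'/F'$ and $R''=G''/F''$ lie in $\mathbb H$.

If $f'+f''<1$, one partial item survives as partial, chosen with odds $f':f''$. Then $F=F'F''$ and $G/F=(f'R'+f''R'')/(f'+f'')\in\mathbb H$.

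If $f'+f''=1$, the survivor becomes full, and $P_L=F'F''(f'R'+f''R'')\neq0$.

If $f'+f''>1$, one partial item becomes full and the other stays partial. The one that stays partial comes from $L'$ with probability $c=(1-f')/(2-f'-f'')$. Then $G=G'G''\neq0$, and $F/G=c/R'+(1-c)/R''$ lies in the open lower half-plane.

The first and third cases now follow from (1). ∎

## 4. Dependence Across Time

The *history* of an item $x$ is the binary vector $X_x$ that records which outputs of a scheme contain $x$. Following [12], we call the histories *negatively associated* if

$$
\operatorname{cov}\big[\varphi(X_x:x\in I),\ \psi(X_x:x\in J)\big]\le0 \tag{5}
$$

for all disjoint $I,J\subseteq U$ and all coordinatewise nondecreasing $\varphi,\psi$. We first show what can fail.

**Theorem 5.** *(i) EB-PPS with the rule of [11] can violate (5). (ii) For every label-blind rule, there are weights and times $t_i$ for which EB-PPS makes the set $\{x_i:x_i\in S_{t_i}\}$ fail to be strongly Rayleigh.*

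*Proof.* (i) Take $n=4$ and weights $10,9,9,20,20$. After step 3 the latent size is $2.8$, and the partial item is $x_2$ or $x_3$ with equal probability. Step 4 downsamples to size $1.4$. Under the rule of [11], the old partial item becomes full with probability $0.4$ and is otherwise deleted. Each old full item therefore stays full with probability $0.3$ and becomes partial with probability $0.5$. Items $x_4$ and $x_5$ enter as full items and cause no further change.

Consider the events $\{x_2\in S_4\cap S_5\}$ and $\{x_3\in S_3\}$, which are independent given the latent sample at step 3. If $x_2$ is then partial, their probabilities are $0.4$ and $1$. If $x_3$ is partial, they are $0.3+0.5(0.4)^2=0.38$ and $0.8$. Their covariance is $\frac14(0.02)(0.2)>0$.

(ii) Take $n=3$ and weights $2,1,1,1,1,3$. The sample $S_5$ consists of $x_1$ and independent uniform choices from $\{x_2,x_3\}$ and $\{x_4,x_5\}$. Step 6 deletes one of these three items uniformly. Observe $x_3,x_5$ at step 5 and all other items at step 6. With $z_1=z_6=1$, the generating polynomial is

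$$
\tfrac1{12}\big[(z_2+z_3)(z_4+z_5)+(1+z_3)(z_4+z_5)+(z_2+z_3)(1+z_5)\big].
$$

At $(z_2,z_3,z_4,z_5)=(0,s,2,5s)$ it equals $(15s^2+10s+2)/12$, which has nonreal zeros. By (F1) it is not stable. ∎

The failure in (i) occurs because the partial item is more likely than a full item to end up full. The following rule removes this reversal.

> **Algorithm 1: Trim**$(L,\theta)$
>
> 1. Set $N\gets\lceil C\rceil$ and $C'\gets\theta C$. Let $B[1..N]$ list the full items in uniformly random order, followed by the partial item if there is one.
> 2. If $f>0$, then with probability
> $$\lambda=\frac NC\,\min\Big(f,\ \frac{C-C'}{N-C'}\Big)$$
> exchange $B[N]$ with $B[j]$, where $j$ is uniform on $\{1,\dots,N\}$.
> 3. Return the first $\lceil C'\rceil$ entries of $B$. The last of them is partial if $f'>0$.

**Theorem 6.** *Trim is a label-blind implementation of Downsample. In every scheme that uses Trim for all downsampling, the histories are negatively associated.*

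*Proof.* Trim is clearly label-blind, and it is correct by symmetry when $f=0$. Let $f>0$ and $k=N-1$, so that $0\le\lambda\le Nf/C\le1$. If $C'\le k$, the minimum in line 2 equals $f$, and $x^*$ appears with probability $\lambda C'/N=\theta f$. If $C'>k$, the minimum equals its second argument, and $x^*$ appears with probability

$$
(1-\lambda)(C'-k)+\lambda\frac{C'}N=C'-k+\frac{\lambda k(N-C')}N=C'-k+k(1-\theta)=\theta f.
$$

The full items share the remaining expected size $\theta k$ equally, so each appears with probability $\theta$.

To prove (5), split each call to Trim into *moves*. Line 2 is a *redraw*: it selects one held item to be partial and makes all other held items full. Each full item is selected with probability $\lambda/N$, and $x^*$ with probability $1-\lambda+\lambda/N$. Given the selection, the full items are still in uniformly random order. Line 3 is therefore a fixed alternating sequence of two further moves. A *drop* deletes the partial item. A *demotion*, used only when there is no partial item, makes a uniformly selected full item partial. Union and Output each count as one move.

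At each stage, the *state* of an item consists of its history so far and its role, with roles ordered as absent $<$ partial $<$ full. Order states, and configurations of states, coordinatewise. Every current latent sample has a deterministic number of full and partial places. Call a configuration of a set $I$ *admissible* if it uses no more places of either kind than exist in each latent sample. We may assume that $I$ and $J$ partition $U$. Every move has three properties.

**(a) The configuration of $I$ evolves by itself.** Given an admissible configuration, fill the unused places with dummy items, perform the move, and forget the dummies. This defines a transition kernel $M_I$ between admissible configurations. Moves ignore item names, so $M_I$ gives the law of the next configuration of $I$ conditional on the entire past.

**(b) If $\varphi$ is nondecreasing, then so is $M_I\varphi$.** Let $\sigma\le\sigma'$ be admissible. We can pass from $\sigma$ to $\sigma'$ through admissible configurations, changing one item at a time. First raise the histories, then the roles that are full in $\sigma'$, and last the roles that are partial in $\sigma'$. Past histories do not affect a move. It thus suffices to couple the outcomes in order when $\sigma$ and $\sigma'$ differ only in the role of one item $x$.

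If $x$ is absent in $\sigma$, let a dummy occupy the place that $x$ holds in $\sigma'$, and use the same randomness. The other items have identical outcomes, and $x$ stays absent when starting from $\sigma$.

Otherwise $x$ is partial in $\sigma$ and full in $\sigma'$. The two filled configurations then differ by interchanging $x$ with a dummy. A demotion cannot act on this latent sample. Under any other move except a redraw of this latent sample, use the same randomness. The other items of $I$ have identical outcomes. Starting from $\sigma'$, the item $x$ stays full and appears in any output of its latent sample. Under a redraw, every item other than $x$ and that dummy has the same selection probability in both configurations. The item $x$ is selected with probability $\lambda/N$ from $\sigma'$ and at least $\lambda/N$ from $\sigma$. We can therefore select the other items simultaneously, and select $x$ from $\sigma$ whenever it is selected from $\sigma'$. This preserves the order.

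**(c) Given the past, nondecreasing functions $\varphi$ and $\psi$ of the next configurations of $I$ and $J$ have nonpositive covariance.** A drop is deterministic, and an output is random for at most one item. A nontrivial union assigns two roles to two items in one of the two possible orders. Either one function is constant, or switching the order moves $\varphi$ and $\psi$ in opposite directions.

A redraw or demotion selects a single item $\xi$, which receives a lower role than it would if not selected. If $\xi$ always lies in $I$, or always in $J$, then one function is constant. Otherwise let $\varphi^+$ be the value of $\varphi$ when $\xi\in J$, and let $\psi^+$ be the value of $\psi$ when $\xi\in I$. The variables $\varphi^+-\varphi$ and $\psi^+-\psi$ are nonnegative, and their product is zero. Hence

$$
\operatorname{cov}[\varphi,\psi]=-\mathrm E[\varphi^+-\varphi]\;\mathrm E[\psi^+-\psi]\le0 .
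$$

Now take $\varphi$ and $\psi$ as in (5), and let $\varphi_j,\psi_j$ be their conditional expectations after $j$ moves. By (a), (b), and backward induction, these are nondecreasing functions of the current configurations of $I$ and $J$, respectively. By (c), $\mathrm E[\varphi_{j+1}\psi_{j+1}]\le\mathrm E[\varphi_j\psi_j]$. The initial configuration is deterministic, so $\mathrm E[\varphi\psi]\le\varphi_0\psi_0=\mathrm E\varphi\cdot\mathrm E\psi$. ∎

VarOpt has no partial item, and the corresponding statements are easier.

**Theorem 7.** *For the streaming VarOpt reservoir [4, 6], every $S_t$ is strongly Rayleigh and the histories are negatively associated.*

*Proof.* The first $n$ steps are deterministic. For $t>n$, exactly one item of $S_{t-1}\cup\{x_t\}$ is evicted. The adjusted weight of a stored item and the threshold at each step depend only on the weight sequence [6, Sec. 3]. So an item $x$ that is present is evicted with a deterministic probability $v_{t,x}\ge0$. The generating polynomials satisfy

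$$
P_t=\sum_xv_{t,x}\frac{\partial}{\partial z_x}\big(z_{x_t}P_{t-1}\big).
$$

This directional derivative preserves stability by (F1): substitute $z+sv_t$ for $z$, differentiate in $s$, and set $s=0$.

For the histories, call a configuration admissible if its present items lie in some reservoir that can occur at that stage. Property (a) holds because the $v_{t,x}$ are deterministic. Property (b) follows by evicting the same item from both configurations whenever it is present in both. Property (c) is the single-selection argument above. The rest of the proof of Theorem 6 is unchanged. ∎

## 5. Algorithmic Runtime

The implementation in [11] has constant amortized cost, but one heavy item can trigger $\Theta(n)$ work. Keeping the array shuffled avoids this. As in [11], we charge unit cost for arithmetic and random variates, and we allow discarded entries to be overwritten later.

**Theorem 8.** *EB-PPS with Trim can be implemented with one array of length $n$, a constant number of further variables, and $O(1)$ worst-case time per item.*

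*Proof.* Store the full items first and the partial item last. We maintain the invariant that, given all latent samples and outputs so far, the full items are in uniformly random order. Line 1 of Trim then needs no shuffle, line 2 makes at most one exchange, and line 3 only changes the recorded size.

We saw in the proof of Theorem 6 that line 2 preserves the invariant. Line 3 preserves it because a prefix of a uniformly ordered list is uniformly ordered given its set of entries and the entry that follows it.

The union with the downsampled new item creates at most one full item. Append that item to the full items and exchange it with a uniformly chosen full position, as in the shuffle of [8]. Then rewrite the partial item, if any. This takes constant time and preserves the invariant. The array suffices because the latent size $\rho_t\sum_{i\le t}w_i$ is at most $n$. ∎

An output is a prefix of the array, so it can also be identified in constant time. In contrast, a reservoir of capacity $n$ with VarOpt's appearance probabilities needs $\Omega(\log n/\log\log n)$ worst-case time per item in the floating-point word-RAM model of [6].

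## 6. Example Use Case: Training Under Imbalanced Losses

Hentschel et al. [11] weight each labeled item by its misclassification loss and then train on the sample under ordinary 0-1 loss. They support this method by a population-level argument and by experiments. Theorem 2 gives a finite-sample guarantee for every fixed stream, in any order.

Let $W_t=\sum_{i\le t}w_i$ and $C_t=\rho_tW_t$. For a classifier $h$, let $R_t(h)$ be the total weight of the items among $x_1,\dots,x_t$ that it misclassifies, divided by $W_t$. The number $E_t(h)$ of its errors on $S_t$ has mean $C_tR_t(h)\le C_t$. By Theorem 2, $E_t(h)$ is distributed as a sum of independent Bernoulli variables. Bernstein's inequality gives

$$
\Pr\big(|E_t(h)/C_t-R_t(h)|\ge\varepsilon\big)\le2e^{-C_t\varepsilon^2/3},\qquad0<\varepsilon\le1 .
$$

Suppose $\hat h$ minimizes $E_t$ over $M$ classifiers fixed independently of the sampling. A union bound shows that, with probability at least $1-\delta$,

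$$
R_t(\hat h)\le\min_hR_t(h)+2\sqrt{\frac{3\ln(2M/\delta)}{C_t}} .
$$

This holds for every label-blind rule, including the published one.

Theorem 6 covers repeated retraining. Let $Z$ count the items of a given class that appear in at least $j$ of the training samples taken at fixed times. For $j=1$, this is the number of distinct items of that class that are ever used. The distributions of the separate samples do not determine the distribution of $Z$. However, $Z$ is a sum of nondecreasing indicators $Z_x$ of individual histories. Under Trim, repeated use of (5) gives $\mathrm E[e^{sZ}]\le\prod_x\mathrm E[e^{sZ_x}]$ for every real $s$. Hence

$$
\Pr(|Z-\mathrm EZ|\ge\varepsilon\,\mathrm EZ)\le2e^{-\varepsilon^2\mathrm EZ/3},\qquad0<\varepsilon\le1,
$$

however often the model is retrained.

## 7. Conclusion

The specification of latent samples mentions only sizes and single-item probabilities, yet every label-blind implementation of it produces strongly Rayleigh samples. EB-PPS therefore has strong concentration guarantees as published. Replacing its downsampling rule by one random exchange and a truncation adds negative association of entire histories, and a shuffled array gives constant worst-case update time. All of these results assume that the weights and operations are chosen without looking at the sample. We leave open what survives when they are chosen adaptively.
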